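\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textit{#1.} }{\ \hfill\rule{0.3em}{0.5em}\medskip}
\def\Pr{{\rm Pr}}
\def\E{{\rm E}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\bf On Hodges' Superefficiency at No Cost:\\ Oracle Estimators that Dominate Pitman's Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In regular models of fixed dimension, every estimator with the oracle property has unbounded scaled maximum risk. The oracle Hodges' estimators of Wu and Zhou have this defect in every model, regular or not. We ask whether, outside the regular case, the fault lies with the property or with the estimators. For log-concave errors the answer depends on one condition: each end of the error support must account for a fixed share of the squared Hellinger distance between small shifts. If the condition fails, every sparse estimator has unbounded scaled risk. If it holds, bounded scaled risk is attainable. Moreover, when location parameters are selected in groups of a sufficiently large fixed size, an oracle estimator then has strictly smaller mean squared error than the minimax Pitman estimator, at every parameter value and every sample size. For uniform errors and large samples, we prove that the critical group size is exactly three.

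\bigskip
\noindent\textbf{Keywords}: Hodges' estimator; minimaxity; non-regular model; oracle property; Stein effect; superefficiency.
\end{abstract}

\section{Introduction}

A model selection procedure is usually expected to do two things: to find the parameters that sit at their null values, and to estimate all parameters accurately. The oracle property of Fan and Li (2001) promises both, but only at each fixed parameter value as the sample size grows. This paper determines when the promise can be kept without losing accuracy anywhere in the parameter space.

We work with two models. In both, $\theta\in\mathbb R^d$ with $d$ fixed, and the errors are i.i.d.\ with a known log-concave density $f$. The first is the linear regression
\begin{equation}\label{R}
Y_i=x_i'\theta+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the $x_i$ are deterministic and bounded, $x_{i1}=1$, and the smallest eigenvalue of $n^{-1}\sum_i x_ix_i'$ has a positive lower limit. The second is the location model
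\begin{equation}\label{L}
X_{ij}=\theta_j+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,d.
\end{equation}
The risk of an estimator is $R(T_n,\theta)=\E_\theta\|T_n-\theta\|^2$. In \eqref{L}, $\hat\theta_n$ denotes Pitman's estimator, the posterior mean under Lebesgue measure. It has constant risk $R_n$, is best among translation equivariant estimators, and is minimax (see Lehmann and Casella, 1998). An estimator that dominates it therefore also dominates least squares and every equivariant maximum likelihood estimator (MLE).

Fix a center point $c\in\mathbb R^d$ and a partition of $\{1,\dots,d\}$ into groups $G$, each of which is kept or dropped as a whole. In \eqref{R} the groups are single coordinates. Let $\delta_n$ be the natural scale of the estimation error, defined in Section 2.1.

\begin{definition}\label{oracle}
Let $\hat\theta_n^o$ be the MLE in \eqref{R}, or Pitman's estimator in \eqref{L}, computed knowing which groups satisfy $\theta_G=c_G$. A sequence of estimators $T_n$ has the oracle property if, for every $\theta$,
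\begin{enumerate}
\item[(1)] $\Pr_\theta(T_{n,G}=c_G)\to1$ for every group with $\theta_G=c_G$; and
\item[(2)] $(T_n-\hat\theta_n^o)/\delta_n\to0$ in $\Pr_\theta$-probability.
\end{enumerate}
It is called sparse if it satisfies (1).
\end{definition}
With groups of size one this is the usual oracle property. With a single group it is the superefficiency of Hodges' original example (Le Cam, 1953). The existing results on its cost are of two kinds.
\begin{enumerate}
\item[(1)] Leeb and P\"otscher (2008) showed that the scaled maximum risk of \emph{every} sparse estimator diverges. They assume finite Fisher information and note that their proof extends whenever local alternatives are contiguous. Yang (2005) established a related conflict between consistent selection and the minimax rate.
\item[(2)] Wu and Zhou (2016) introduced oracle Hodges' estimators and proved almost sure lower bounds on their errors. These bounds need neither contiguity nor root-$n$ consistency, but they concern a \emph{particular} class of estimators. The same authors pointed out the absence of any theorem showing an oracle estimator to be better than the MLE or least squares at a fixed sample size.
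\end{enumerate}
Neither result covers an arbitrary estimator in a model without contiguity. Must the oracle property be paid for there? Our answer has three parts.
\begin{enumerate}
\item[(1)] An oracle estimator with bounded scaled risk exists if and only if $f$ satisfies an explicit \emph{edge condition}. For Beta$(p,q)$ errors with $p,q\ge1$, the condition is $p=q<2$.
\item[(2)] Under the same condition, once all groups in \eqref{L} exceed a size depending only on $f$, an oracle estimator strictly dominates Pitman's estimator for every $n$. For large groups the cost is thus either infinite or zero.
\item[(3)] For uniform errors, such domination is possible for all large $n$ if and only if every group has at least three coordinates.
\end{enumerate}
To our knowledge, these are the first estimators in a fixed-dimensional i.i.d.\ location model that are shown to have Hodges' superefficiency while remaining exactly minimax as $n$ grows.

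The mechanism behind (2) and (3) is the Stein effect (Stein, 1956; James and Stein, 1961; Brown, 1966). Shrinkage estimators for errors with bounded support were given by Brandwein and Strawderman (1978), Shinozaki (1984) and Akai (1986). We borrow integration by parts from the last two papers, and the use of superharmonic functions from Stein (1981). Those works improve on the best equivariant estimator without requiring consistent selection. Here the improvement must be large enough, at every parameter value, to pay for selection. Minimax estimation subject to doing well at one point was studied for a normal mean by Bickel (1983). Superefficiency can coexist with the minimax rate in nonparametric problems (Brown, Low and Zhao, 1997; Cai and Low, 2005), where the parameter is infinite-dimensional.

Section 2 introduces the edge condition and the estimators. Section 3 verifies their oracle property. The main results are in Section 4, and Section 5 contains further discussions. The longer proofs are in the Appendix. Throughout, $C$ and $\eta$ denote positive constants that are free of $n$ and $\theta$ and may change from line to line.

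\section{Edge condition and Hodges-type estimators}

\subsection{Rate of convergence and the edge condition}

Let $F$ be the distribution function of $f$, let $\bar F=1-F$, and let $-\infty\le a_-<a_+\le\infty$ be the ends of the support. We take $f$ upper semicontinuous. Put
\[
H^2(t)=\int\big(\sqrt{f(x-t)}-\sqrt{f(x)}\big)^2dx,\qquad
s(t)=\min\{F(a_-+t),\ \bar F(a_+-t)\},
\]
so that $s\equiv0$ if the support is unbounded. Define $\delta_n>0$ by
\[
nH^2(\delta_n)=1 .
\]
This is the two-point testing rate; see Compton and Valiant (2025) and Wang and Gao (2026) for recent work on attaining it without selection. It is of order $n^{-1/2}$ when the Fisher information is finite, and of order $n^{-1}$ for uniform or exponential errors.

\begin{definition}
The density $f$ satisfies the edge condition if
\begin{equation}\label{edge}
\liminf_{t\downarrow0}\frac{s(t)}{H^2(t)}>0 .
\end{equation}
\end{definition}

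The following facts are proved in Appendix A.1.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(1)] The sequence $\delta_n$ is well defined and decreases to $0$, and $\delta_{4n}\le\delta_n/2$. If $K$ is a positive integer and $|t|\le K\delta_n$, then $nH^2(t)\le K^2$.
\item[(2)] In model \eqref{L}, the coordinates of $(\hat\theta_n-\theta)/\delta_n$ are i.i.d.\ with mean zero, variance at least $1/32$ and sixth moment bounded by an absolute constant. In particular, $R_n$ is of exact order $\delta_n^2$.
\item[(3)] Under \eqref{edge}, $\{1-s(k\delta_n)\}^n\le\exp\{-\eta\min(k,k^2)\}$ for all $k\ge0$ and $n\ge1$.
\end{enumerate}
\end{lemma}

\subsection{Hodges-type estimators with data-determined thresholds}

Suppose that \eqref{edge} holds, so that the support is bounded. The data then exclude some parameter values with certainty. The three estimators below keep a null value unless it is excluded in this way.

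\medskip
\noindent{\bf 1. Regression version.}

\noindent In model \eqref{R}, let
\[
\mathcal K_n=\{\vartheta: a_-\le Y_i-x_i'\vartheta\le a_+\hbox{ for all }i\},\qquad
\Theta_b=\{\vartheta:\vartheta_j=c_j\hbox{ for }j\notin b\}.
\]
For large $n$ the set $\mathcal K_n$ is compact. When $\mathcal K_n\cap\Theta_b$ is nonempty, let $\check\theta_n(b)$ be a fixed measurable choice of MLE in this set; the same choice is used in Definition \ref{oracle}. Let $b_n$ be a set of smallest cardinality with $\mathcal K_n\cap\Theta_{b_n}\ne\emptyset$, ties being broken by a fixed order. Define $\tilde\theta_n^{(1)}=\check\theta_n(b_n)$.

\medskip
\noindent{\bf 2. General location version.}

\noindent In model \eqref{L}, $\theta_j$ lies almost surely in the interval
\[
J_j=[\max_iX_{ij}-a_+,\ \min_iX_{ij}-a_-].
\]
For a group $G$ of size $m$, let $A_G=\{c_j\in J_j\hbox{ for all }j\in G\}$ and $V=(\hat\theta_{n,G}-c_G)/\delta_n$. Define
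\begin{equation}\label{v2}
\tilde\theta^{(2)}_{n,G}=c_G+\delta_n\Big(1-\frac{m^{3/4}}{m^{3/2}+\|V\|^2}\Big)V\,I(A_G^c).
\end{equation}

\medskip
\noindent{\bf 3. Uniform version.}

\noindent Let $f$ be uniform on $[-\frac12,\frac12]$ in \eqref{L}, so that $\hat\theta_n$ is the vector of midranges. Label the coordinates of a group $G$ as $1,\dots,m$, where $m\ge3$. Write
\[
n(J_j-c_j)=[M_j-w_j,\ M_j+w_j],\qquad \ell_j=(|M_j|-w_j)_+ .
\]
Thus $M_j=n(\hat\theta_{nj}-c_j)$, and $\ell_j=0$ exactly when $c_j\in J_j$. The estimator is built in three stages.

The first stage is a mild radial shrinkage. For $x\in\mathbb R^3$ put
\[
u(x)=\frac{\tanh(\|x\|/4)}{\|x\|},\qquad \phi=\nabla\log u .
\]
Let $k_1(z)=e^{-2|z|}$, let $k_r$ be its $r$-fold convolution, and let $\nu=(k_2+0.15k_1)/1.15$, a probability density. Let $\bar\phi_j$ be $\phi_j$ convolved with $\nu$ in each of the two variables other than $x_j$. Set
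\begin{equation}\label{S}
S_j=M_j+0.99\,(w_j+0.3)\,\bar\phi_j(M_1,M_2,M_3),\qquad j=1,2,3 .
\end{equation}

The second stage shrinks those coordinates whose null value has not been excluded. Let $N=\{k\le3:\ell_k>0\}$, and set
\begin{equation}\label{T0}
T_j^0=\begin{cases}S_j,&j\in N,\\ (1-\lambda)S_j,&j\notin N,\end{cases}
\qquad
\lambda=\mu_{|N|}\prod_{k\in N}\ell_ke^{-\ell_k},
\end{equation}
where $(\mu_0,\mu_1,\mu_2,\mu_3)=(1,\frac34,\frac45,0)$. In particular, $T^0=0$ when $N=\emptyset$.

The third stage brings in the remaining coordinates, if any. With $\chi=\exp(-\frac14\sum_{j=4}^m\ell_j)$, define
\begin{equation}\label{v3}
n(\tilde\theta^{(3)}_{nj}-c_j)=\begin{cases}\chi T_j^0+(1-\chi)M_j,&j\le3,\\ M_jI(A_G^c),&3<j\le m.\end{cases}
\end{equation}

\subsection{Two remarks}

\begin{remark}
{\rm The edge condition holds if $f$ jumps at both ends of a bounded support, because then $s(t)$ is of order $t$ and $H^2(t)\le2t\max f$. Examples are the uniform and the doubly truncated normal densities. For the Beta$(p,q)$ density with $p,q\ge1$, $s(t)$ is of order $t^{\max(p,q)}$. With $r=\min(p,q)$, $H^2(t)$ is of order $t^r$, $t^2\log(1/t)$ or $t^2$ according as $r<2$, $r=2$ or $r>2$ (cf.\ Ibragimov and Has'minskii, 1981). Hence \eqref{edge} holds exactly when $p=q<2$. Bounded support and a rate faster than $n^{-1/2}$ are not sufficient, even together.}
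\end{remark}

\begin{remark}
{\rm An oracle Hodges' estimator keeps $c_j$ when $|\hat\theta_{nj}-c_j|\le a_{nj}$, where $a_{nj}$ is deterministic and $a_{nj}/\delta_n\to\infty$. This divergence drives the lower bounds of Wu and Zhou (2016, Theorem 4.2). For uniform errors, our event $\{c_j\in J_j\}$ has the same form with $a_{nj}=w_j/n$. This threshold is random and of the same order as the estimation error, yet it is never exceeded when $\theta_j=c_j$.}
\end{remark}

\section{Model selection function and oracle property}

\begin{theorem}\label{thm-oracle}
Under \eqref{edge}, each of the three estimators has the oracle property in the setting where it is defined. Moreover, if $\theta_G=c_G$, then $\tilde\theta^{(2)}_{n,G}$ and $\tilde\theta^{(3)}_{n,G}$ equal $c_G$ almost surely for every $n$.
\end{theorem}

\begin{proof}
\emph{Regression version.} Almost surely $\theta\in\mathcal K_n$. Let $D_n=\sup_{\vartheta\in\mathcal K_n}\|\vartheta-\theta\|$. By the design assumptions there is $\gamma>0$ with the following property for all large $n$. For every unit vector $v$, either at least $\gamma n$ indices satisfy $x_i'v\ge2\gamma$, or at least $\gamma n$ indices satisfy $x_i'v\le-2\gamma$.

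Take a finite net $\mathcal N$ of the unit sphere with mesh $\gamma/\sup_i\|x_i\|$. Suppose that $\vartheta\in\mathcal K_n$ and $\|\vartheta-\theta\|>k\delta_n$, and let $v\in\mathcal N$ be nearest to the direction of $\vartheta-\theta$. In the first case above, all the indices attached to $v$ satisfy $\varepsilon_i\ge a_-+\gamma k\delta_n$. In the second case they all satisfy $\varepsilon_i\le a_+-\gamma k\delta_n$. By Lemma \ref{basic}(3),
\begin{equation}\label{diam}
\Pr_\theta(D_n>k\delta_n)\le|\mathcal N|\{1-s(\gamma k\delta_n)\}^{\gamma n}\le Ce^{-\eta k}\qquad(k\ge0).
\end{equation}
Let $b(\theta)=\{j:\theta_j\ne c_j\}$. If $D_n<\min_{j\in b(\theta)}|\theta_j-c_j|$, every point of $\mathcal K_n$ differs from $c$ in all coordinates of $b(\theta)$. Then $b_n=b(\theta)$ and $\tilde\theta_n^{(1)}=\hat\theta_n^o$. This event has probability tending to one.

\emph{General location version.} Let $h=(\theta_G-c_G)/\delta_n$. We have $\Pr_\theta(c_j\in J_j)\le\{1-s(|h_j|\delta_n)\}^n$, and the function $x\mapsto\min(\sqrt x,x)$ is subadditive. Therefore
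\begin{equation}\label{PA}
\Pr_\theta(A_G)\le\exp\{-\eta\min(\|h\|,\|h\|^2)\},
\end{equation}
with $\eta$ depending only on $f$. If $\theta_G=c_G$, then $A_G$ holds almost surely. Otherwise $\|h\|\to\infty$, so $\Pr_\theta(A_G)\to0$ and $\|V\|\to\infty$ in probability. The shrinkage in \eqref{v2} moves $V$ by at most $m^{3/4}/\|V\|$, which proves the claim.

\emph{Uniform version.} On $A_G$ we have $N=\emptyset$ and $\chi=1$, so the estimate is $c_G$. The function $\bar\phi$ is bounded and vanishes at infinity (see \eqref{decay} below), and $|M_j|\le w_j$ for $j\le3$ outside $N$. As the $w_j$ are bounded in probability, so are the differences $T_j^0-M_j$. Now let $\theta_k\ne c_k$ for some $k\in G$, so that $\ell_k\to\infty$ in probability and $\Pr_\theta(A_G)\to0$. If $k>3$, then $\chi\to0$. If $k\le3$, then $\bar\phi(M_1,M_2,M_3)\to0$ and $\lambda\to0$. In both cases $n(\tilde\theta^{(3)}_{n,G}-\hat\theta_{n,G})\to0$ in probability.
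\end{proof}

\section{Performance of oracle estimators}

\subsection{Performance when the edge condition fails}

\begin{theorem}\label{thm-fail}
Suppose that \eqref{edge} fails. In either model, every sparse estimator $T_n$ satisfies, for every coordinate $j$ and every $k>0$,
\[
\limsup_{n\to\infty}\ \sup_\theta\Pr_\theta(|T_{nj}-\theta_j|>k\delta_n)=1 .
\]
In particular, $\limsup_n\sup_\theta R(T_n,\theta)/\delta_n^2=\infty$.
\end{theorem}

For familiar densities this could be obtained by checking contiguity, as in Leeb and P\"otscher (2008). To reach the exact complement of \eqref{edge} we argue in the opposite direction. A test of vanishing size that keeps some power at all large sample sizes forces the support to have an edge.

\begin{lemma}\label{test}
Let $K$ be a positive integer and $0\le t_{ni}\le K\delta_n$. Let $P_n$ and $Q_n$ be the laws of $(\varepsilon_i)_{i\le n}$ and $(\varepsilon_i+t_{ni})_{i\le n}$. If randomized tests $\varphi_n$ satisfy $P_n\varphi_n\to0$ and $\liminf_nQ_n\varphi_n>0$, then $a_+<\infty$ and $\liminf_{t\downarrow0}\bar F(a_+-t)/H^2(t)>0$.
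\end{lemma}

\begin{proof}
Choose $\alpha>0$ with $Q_n\varphi_n\ge2\alpha$ for large $n$, and define $y_n$ by $n\bar F(y_n)=\alpha/4$. We claim that
\begin{equation}\label{claim}
n\bar F(y_n-K\delta_n)>\alpha\quad\hbox{for all large }n.
\end{equation}
Suppose the inequality fails for some $n$, and let $0\le t\le K\delta_n$. By log-concavity, $L(x)=f(x-t)/f(x)$ is nondecreasing on $(a_-,a_+)$. Hence $L(x)\le\bar F(y_n-t)/\bar F(y_n)\le4$ for $a_-<x\le y_n$. On this range $(L-1)^2\le9(\sqrt L-1)^2$, so
\[
\int_{a_-}^{y_n}L^2f=\int_{a_-}^{y_n}(L-1)^2f+2F(y_n-t)-F(y_n)\le9H^2(t)+1\le1+9K^2/n .
\]
Under $Q_n$, all observations lie in $(a_-,y_n]$ with probability at least $1-\alpha$. The Cauchy--Schwarz inequality on this event gives
\[
Q_n\varphi_n\le\alpha+e^{9K^2/2}(P_n\varphi_n)^{1/2}.
\]
This is impossible for large $n$, which proves \eqref{claim}.

Applied to $4n$, \eqref{claim} reads $\bar F(y_{4n}-K\delta_{4n})>\bar F(y_n)$, so $y_{4n}<y_n+K\delta_{4n}$. Iterating, and using $\delta_{4n}\le\delta_n/2$, we get
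\[
a_+=\lim_{r\to\infty}y_{4^rn}\le y_n+K\delta_n<\infty .
\]
A second use of \eqref{claim} gives $\bar F(a_+-2K\delta_n)>\alpha/n$. Thus, for $2K\delta_n\le t<2K\delta_{n-1}$, we have $\bar F(a_+-t)>\alpha/n$, while $H^2(t)\le4K^2/(n-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-fail}]
After changing all signs if necessary, we may assume that \eqref{edge} fails at the right end, so that the conclusion of Lemma \ref{test} is false. In \eqref{R}, the intercept allows us to choose $h\in\mathbb R^d$ and an integer $K$ with $h_j>k$ and $0\le x_i'h\le K$ for all $i$. In \eqref{L}, take $h_j>k$ and the other coordinates of $h$ zero, and regard the data in those coordinates as external randomization.

The test $I(T_{nj}\ne c_j)$ has size tending to zero at $\theta=c$. By the lemma,
\[
\liminf_{n\to\infty}\Pr_{c+\delta_nh}(T_{nj}\ne c_j)=0.
\]
At $\theta=c+\delta_nh$, the error exceeds $k\delta_n$ whenever $T_{nj}=c_j$.
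\end{proof}

\subsection{Performance under the edge condition}

\begin{theorem}\label{thm-hold}
Suppose that \eqref{edge} holds.
\begin{enumerate}
\item[(1)] The maximum risks of $\tilde\theta_n^{(1)}$ and, for any partition, of $\tilde\theta_n^{(2)}$ are $O(\delta_n^2)$.
\item[(2)] There is an integer $m_0(f)$ such that, if every group in \eqref{L} has at least $m_0(f)$ coordinates, then
\[
R(\tilde\theta_n^{(2)},\theta)<R_n\qquad\hbox{for all }\theta\in\mathbb R^d\hbox{ and all }n\ge1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\tilde\theta_n^{(1)}\in\mathcal K_n$, its bound follows from \eqref{diam}. For $\tilde\theta_n^{(2)}$ it suffices to treat one group, of size $m$. The constants below do not depend on $m$. Write $V=h+Z$ with $h=(\theta_G-c_G)/\delta_n$, and put
\[
D=m^{3/2}+\|V\|^2,\qquad D_0=m^{3/2}+\|h\|^2,\qquad V^*=V-m^{3/4}V/D .
\]
By \eqref{PA}, the risk in the group divided by $\delta_n^2$ is at most
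\begin{equation}\label{cost}
\E\|V^*-h\|^2+\|h\|^2\Pr_\theta(A_G)\le\E\|V^*-h\|^2+\frac{C}{1+\|h\|^2}.
\end{equation}
Part (1) follows because $\|V^*-V\|\le1/2$.

For part (2), note that $Z'V=h'Z+\|Z\|^2$ and $D-D_0=2h'Z+\|Z\|^2$. Also $D_0/D\le W$, where $W=2+2\|Z\|^2/m$. Therefore
\[
\frac{Z'V}{D}=\frac{Z'V}{D_0}-\frac{Z'V\,(D-D_0)}{DD_0}\ge\frac{Z'V}{D_0}-\frac{8W\{(h'Z)^2+\|Z\|^4\}}{D_0^2}.
\]
Lemma \ref{basic}(2) gives $\E Z'V\ge m/32$, $\E(h'Z)^4\le C\|h\|^4$, $\E W^2\le C$ and $\E[W\|Z\|^4]\le Cm^2$. Since $(\|h\|^2+m^2)/D_0\le\sqrt m$, we obtain
\[
\E\frac{Z'V}{D}\ge\frac{m/32-C\sqrt m}{D_0},\qquad \E\frac{\|V\|^2}{D^2}\le\frac{\E W}{D_0}\le\frac{C}{D_0}.
\]
Hence, for all sufficiently large $m$,
\[
\E\|Z\|^2-\E\|V^*-h\|^2\ge\frac{2m^{3/4}(m/32-C\sqrt m)-Cm^{3/2}}{D_0}\ge\frac{m^{1/4}}{32(1+\|h\|^2)} .
\]
For large $m$ this exceeds the last term of \eqref{cost}, for every $h$ and $n$.
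\end{proof}

\subsection{The critical group size for uniform errors}

The last proof uses a large group to make the Stein effect overwhelm the cost of selection. For uniform errors, the Stein effect is already sufficient in the first dimension in which it exists.

\begin{theorem}\label{thm-three}
Let the errors in \eqref{L} be uniform on $[-\frac12,\frac12]$, so that $n^2R_n\to d/2$. There are absolute constants $n_0$ and $\epsilon_0>0$ with the following properties.
\begin{enumerate}
\item[(1)] If every group has at least three coordinates, then
\[
R(\tilde\theta_n^{(3)},\theta)<R_n\qquad\hbox{for all }\theta\in\mathbb R^d\hbox{ and all }n\ge n_0 .
\]
\item[(2)] If some group has at most two coordinates, then every sparse estimator $T_n$ satisfies
\[
\liminf_{n\to\infty}n^2\big\{\sup_\theta R(T_n,\theta)-R_n\big\}\ge\epsilon_0 .
\]
\end{enumerate}
\end{theorem}

For example, let a large sample be drawn uniformly from a unit cube in $\mathbb R^3$ with unknown center $\theta$. Then $\tilde\theta_n^{(3)}$ makes no error at all if $\theta=c$, and it has smaller mean squared error than the midrange at every other $\theta$.

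The proof is in Appendices A.2 and A.3. The idea of part (1) is as follows. With $h=n(\theta-c)$ and $d=3$, simply replacing the midrange by $c$ on $A_G$ changes the limiting scaled risk by
\[
e^{-|h_1|-|h_2|-|h_3|}\Big(\frac34\|h\|^2-\frac32\Big).
\]
This cost is concentrated along the coordinate axes. The terms with $|N|=1$ and $|N|=2$ in \eqref{T0} move it from the axes to the coordinate planes, and from the planes into the octants. It is then flat enough to be covered by the radial shrinkage \eqref{S}.

\section{Further discussions}

For log-concave errors in the location model, the results can be summarized as follows.
\begin{itemize}
\item[(1)] Without the edge condition, the oracle property inflates the maximum risk by an unbounded factor, however the parameters are grouped.
\item[(2)] With the edge condition, the factor can be kept bounded, and it can be made equal to one when the groups are large enough.
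\item[(3)] For uniform errors and large samples, ``large enough'' means exactly three or more.
\end{itemize}

\noindent\textbf{1. Why both ends matter.}

\medskip\noindent
Wu and Zhou (2016, Remark 2.2) illustrate non-regularity by the uniform distribution on $[-\theta,\theta]$. There $\log|X|$ follows a location model with reflected exponential errors, so Theorem \ref{thm-fail} applies and no sparse estimator has bounded scaled risk. The reason is that data generated by $\theta<c$ can never exclude $c$. Their negative conclusion thus extends to all sparse estimators in the uniform scale model, but not in the uniform location model.

\bigskip
\noindent\textbf{2. The center point and the support.}

\medskip\noindent
The center $c$ is arbitrary. In the settings of Theorems \ref{thm-hold}(2) and \ref{thm-three}(1), analysts who choose different centers all improve on Pitman's estimator, so a poor choice loses nothing against it. The constructions do use exact knowledge of the error support. They give no justification for the oracle property under normal or other regular errors.

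\bigskip
\noindent\textbf{3. Open questions.}
\begin{itemize}
\item[(1)] We have not computed $n_0$. Is domination with zero risk at the center possible in the three-dimensional uniform model for every $n\ge1$?
\item[(2)] We have found the critical group size only for uniform errors. How does it behave for Beta$(p,p)$ errors as $p$ increases to $2$?
\end{itemize}

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Lemma \ref{basic}}

\begin{proof}
(1) The affinity $\rho(t)=1-H^2(t)/2$ is even and continuous, with $\rho(0)=1$ and $\rho(t)<1$ for $t\ne0$. It is log-concave, because marginals of log-concave functions are log-concave (Pr\'ekopa, 1973). So it decreases strictly on $[0,\infty)$ while it is positive, and tends to zero. This shows that $\delta_n$ is unique and decreases to zero. It also gives
\begin{equation}\label{rho}
\rho(k\delta_n)\le\rho(\delta_n)^k\le e^{-k/(2n)}\qquad(k\ge1).
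\end{equation}
The other assertions follow from the triangle inequality $H(t+t')\le H(t)+H(t')$.

(2) Take $d=1$ and $\theta=0$. Let $\Lambda(t)=\prod_if(X_i-\delta_nt)/f(X_i)$, so that $Z=\hat\theta_n/\delta_n$ equals $\int t\Lambda(t)\,dt/\int\Lambda$. As $\Lambda$ is log-concave and $\Lambda(0)=1$,
\[
\int\Lambda\ge|t|\int_0^1\Lambda(t)^r\,dr\ge|t|\Lambda(t)^{1/2}\quad\hbox{for every }t.
\]
Jensen's inequality now gives
\[
\E Z^6\le\int|t|^5\,\E\Lambda(t)^{1/2}\,dt=\int|t|^5\rho(t\delta_n)^n\,dt,
\]
which is bounded by \eqref{rho}. The mean of $Z$ is zero, since otherwise subtracting it would improve the best equivariant estimator.

Finally, let $p_0,p_1$ be the sample densities at $\theta=0$ and $\theta=\delta_n$. Then $\int\min(p_0,p_1)\ge\frac12\rho(\delta_n)^{2n}\ge\frac18$. Since the risk is constant,
\[
2\E Z^2\ge\int\{Z^2+(Z-1)^2\}\min(p_0,p_1)\ge\frac1{16}.
\]

(3) Under \eqref{edge}, $s(t)\ge\eta H^2(t)$ for all $t>0$, because $s$ is nondecreasing and $H^2\le2$. If $k\delta_n\ge a_+-a_-$, then $s(k\delta_n)=1$. Otherwise it suffices to show that $nH^2(k\delta_n)\ge\eta\min(k,k^2)$.

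For $0<k\le1$, the triangle inequality gives $nH^2(k\delta_n)\ge\lceil1/k\rceil^{-2}\ge k^2/4$. For $k\ge1$, note that $\rho(2n\delta_n)\le e^{-1}<\rho(\delta_1)$, so $\delta_n>\delta_1/(2n)$. Thus $k/n$ is bounded, and \eqref{rho} gives $nH^2(k\delta_n)\ge2n(1-e^{-k/(2n)})\ge\eta k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-three}(1)}

In this subsection and the next, take $c=0$ and write $h=n\theta$ and $Z=M-h$. For $n\ge4$ the pairs $(Z_j,w_j)$ are i.i.d.\ with density $p_n(w)I(|z|<w)$, where
\begin{equation}\label{pn}
p_n(w)=2(1-1/n)(1-2w/n)_+^{n-2}\longrightarrow p_\infty(w)=2e^{-2w},\qquad p_n(w)\le2e^{-w}.
\end{equation}
In the limit model $n=\infty$, the distances $w_j-Z_j$ and $w_j+Z_j$ from $h_j$ to the ends of its interval are independent standard exponential variables. Also, $Z_j$ has density $k_1$, $\E Z_j^2=\frac12$ and $\E[w_jZ_j^2]=1$.

\medskip
\begin{proof}
It suffices to treat one group. Steps 1--5 concern its first three coordinates, and Steps 2--4 take place in the limit model. Put $t_j=|h_j|$, $\tau=t_1+t_2+t_3$ and
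\[
\Delta_n(h)=\E\|T^0-h\|^2-\E\|Z\|^2,\qquad h\in\mathbb R^3,\quad n\le\infty .
\]

\emph{Step 1: properties of $\phi$.} With $r=\|x\|$, the Laplacian of $u$ in $\mathbb R^3$ is $(ru)''/r$. Hence
\begin{equation}\label{lap}
\operatorname{div}\phi+\|\phi\|^2=\frac{(ru)''}{ru}=-\frac18\sech^2(r/4).
\end{equation}
Moreover,
\[
\phi(x)=-\psi(r)x,\qquad\psi(r)=\frac1{r^2}\Big(1-\frac{r/2}{\sinh(r/2)}\Big)>0,\qquad\psi(0)=\frac1{24}.
\]
The expansion $z^{-1}\tanh z=\sum_{k\ge1}8/\{(2k-1)^2\pi^2+4z^2\}$ shows that $u$ is log-convex as a function of $r^2$. So $\psi$ is nonincreasing, and $\partial_j\phi_j\ge-\psi\ge-1/24$. Smoothing in the other two variables preserves this. Thus, as a function of $x_j$,
\begin{equation}\label{shape}
\bar\phi_j\hbox{ is odd},\qquad \bar\phi_j\le0\hbox{ for }x_j\ge0,\qquad \partial_j\bar\phi_j\ge-1/24 .
\end{equation}
The formula for $\psi$ and the exponential tails of $\nu$ also give
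\begin{equation}\label{decay}
\bar\phi_j(x)^2+|\partial_j\bar\phi_j(x)|\le\frac{C}{1+\|x\|^2},\qquad\lim_{\|x\|\to\infty}\|x\|\,\|\phi(x)\|=1 .
\end{equation}

\emph{Step 2: the gain from radial shrinkage.} Let $g$ be a smooth function with $g$ and $g'$ bounded. Integration by parts gives
\begin{equation}\label{parts}
\int_{-w}^wz\,g(z)\,dz=\int_{-w}^w\frac{w^2-z^2}{2}\,g'(z)\,dz.
\end{equation}
Integrating over $w>|z|$ against $2e^{-2w}$, we find
\begin{align*}
\E[(w_j+0.3)Z_jg(Z_j)]&=\int g'\kappa,\qquad \kappa(z)=(0.45+0.9|z|+0.5z^2)e^{-2|z|},\\
\E[(w_j+0.3)^2g(Z_j)^2]&=\int g(z)^2(0.89+1.6|z|+z^2)e^{-2|z|}dz\le2\int g^2\kappa .
\end{align*}
Since $k_2=(\frac12+|z|)e^{-2|z|}$ and $k_3=(\frac38+\frac34|z|+\frac12z^2)e^{-2|z|}$, we have
\[
\kappa=k_3+0.15k_2=1.15\,k_1*\nu .
\]
Let $\xi\in\mathbb R^3$ have i.i.d.\ coordinates with density $k_1*\nu$. Then $\E\xi=0$ and $\E\|\xi\|^2=3(1.65/1.15)=99/23$.

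Apply the two formulas in the $j$th variable of $\bar\phi_j$, and use Jensen's inequality for the smoothing in the other two variables. Each of the three variables is then integrated against the same density $k_1*\nu$. Summing over $j$ and using \eqref{lap},
\begin{align*}
\E\|S-h\|^2-\E\|Z\|^2&\le2.3\,\E\big[0.99\operatorname{div}\phi+0.99^2\|\phi\|^2\big](h+\xi)\\
&=-\frac{2.277}{8}\,\E\sech^2(\|h+\xi\|/4)-0.02277\,\E\|\phi(h+\xi)\|^2 .
\end{align*}
By the product formula for $\cosh$, the function $y\mapsto2\log\cosh(\sqrt y/4)$ is concave on $[0,\infty)$. It vanishes at zero with slope $1/16$, so it is subadditive and at most $y/16$. Jensen's inequality therefore gives
\[
\E\sech^2(\|h+\xi\|/4)\ge\sech^2\Big(\frac14\sqrt{\|h\|^2+99/23}\Big)\ge e^{-99/368}\prod_{j=1}^3\sech^2(t_j/4).
\]
Here $e^{-99/368}>0.764$, and $0.764\times2.277/8>0.217$. The function $\E\|\phi(h+\xi)\|^2$ is positive and continuous in $h$, so by \eqref{decay} it is at least a constant multiple of $(1+\|h\|^2)^{-1}$. Consequently,
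\begin{equation}\label{gain}
\E\|S-h\|^2-\E\|Z\|^2\le-0.217\prod_{j=1}^3\sech^2(t_j/4)-\frac{\eta}{1+\|h\|^2}.
\end{equation}

\emph{Step 3: the cost of the second stage.} Multiplying $S_j$ by $1-\lambda$ changes its squared error by
\begin{equation}\label{change}
\lambda\{2h_jS_j-(2-\lambda)S_j^2\}.
\end{equation}
Let $\E^*$ denote expectation conditional on $\ell_j=0$ and on the data in the other two coordinates. This conditioning fixes $N$ and $\lambda$. By symmetry assume $h_j=t\ge0$. The lack of memory of the exponential law gives
\[
M_j=t/2+Z^*,\qquad w_j=t/2+w^*,
\]
where $(Z^*,w^*)$ has the unconditional law of $(Z_j,w_j)$.

Given $w^*$, the variable $M_j$ is uniform on an interval with midpoint $t/2\ge0$. The first two properties in \eqref{shape} then imply $\E^*S_j\le t/2$. The third property and the conditional symmetry of $Z^*$ imply
\[
\E^*[Z^*(S_j-M_j)]\ge-\frac1{24}\E\big[(t/2+w^*+0.3)Z^{*2}\big]=-\frac{1.15+t/4}{24}.
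\]
Using $t\le(1+t^2)/2$, we obtain
\[
\Var^*S_j\ge\frac12-\frac{1.15+t/4}{12}\ge0.39375-\frac{t^2}{96}.
\]
For $1\le\beta\le2$, the function $y\mapsto2ty-\beta y^2$ increases on $y\le t/2$. Hence
\[
\E^*[2tS_j-\beta S_j^2]\le\Big(1-\frac{23}{96}\beta\Big)t^2-0.39375\,\beta .
\]
Since $\lambda\le\mu_{|N|}e^{-|N|}$, the factor $2-\lambda$ is at least $1$, $1.72$ and $1.89$ for $|N|=0$, $1$ and $2$, respectively. The conditional mean of \eqref{change} is therefore at most $\lambda q_{|N|}(t_j)$, where
\[
q_0(t)=0.7605t^2-0.393,\qquad q_1(t)=0.588t^2-0.677,\qquad q_2(t)=0.548t^2-0.744 .
\]

The variable $\ell_k$ has an atom of mass $e^{-t_k}$ at zero and density $e^{\ell-t_k}$ on $(0,t_k)$. Thus $\E[\ell_ke^{-\ell_k}]=\frac12t_k^2e^{-t_k}$. Let $\sigma_1,\sigma_2,\sigma_3$ be the elementary symmetric polynomials in $t_1^2,t_2^2,t_3^2$. Summing over the possible sets $N$,
\begin{align}
e^{\tau}\big(\E\|T^0-h\|^2-\E\|S-h\|^2\big)
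&\le\sum_{N}\mu_{|N|}\Big(\prod_{k\in N}\frac{t_k^2}{2}\Big)\sum_{j\notin N}q_{|N|}(t_j)\nonumber\\
&=(0.7605\sigma_1-1.179)+(0.441\sigma_2-0.50775\sigma_1)\nonumber\\
&\qquad+(0.3288\sigma_3-0.1488\sigma_2)\nonumber\\
&=-1.179+0.25275\sigma_1+0.2922\sigma_2+0.3288\sigma_3\nonumber\\
&\le0.217\prod_{j=1}^3\Big(1+\frac76t_j^2\Big)-1.\label{stage2}
\end{align}
The last line holds coefficient by coefficient, because $0.217(7/6)^i$ exceeds $0.253$, $0.295$ and $0.344$ for $i=1,2,3$.

\emph{Step 4: the gain covers the cost.} We show that
\begin{equation}\label{onevar}
\Big(1+\frac76t^2\Big)\cosh^2(t/4)\le e^t\qquad(t\ge0).
\end{equation}
For $k\ge2$, the coefficient of $t^{2k}/(2k)!$ on the left is $\{1+\frac{28}3k(2k-1)\}/(2\cdot4^k)$, which is less than one when $k\ge4$. So the right side minus the left side is at least $t$ times
\[
1-\frac{35}{48}t+\frac16t^2-\frac{25}{768}t^3+\frac1{120}t^4-\frac{13}{92160}t^5+\frac1{5040}t^6 .
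\]
Each coefficient of this polynomial is at least the corresponding coefficient of
\[
(1-0.782t+0.156t^2)+0.0082\,t(t+1)(t-2.5)^2+10^{-4}t^4(1-1.5t+t^2).
\]
The first and last quadratics have negative discriminants, so this expression is positive for $t\ge0$. This proves \eqref{onevar}. Combining \eqref{gain}, \eqref{stage2} and \eqref{onevar},
\begin{equation}\label{limit}
\Delta_\infty(h)\le-e^{-\tau}-\frac{\eta}{1+\|h\|^2}\qquad\hbox{for all }h\in\mathbb R^3 .
\end{equation}

\emph{Step 5: finite samples.} Given $w=(w_1,w_2,w_3)$, the vector $Z$ is uniform on $\prod_j[-w_j,w_j]$ for every $n\le\infty$. So the conditional mean $\Delta(h,w)$ of $\|T^0-h\|^2-\|Z\|^2$ does not depend on $n$. We claim that
\begin{equation}\label{cond}
|\Delta(h,w)|\le\frac{C(1+\|w\|)^4}{1+\|h\|^2}.
\end{equation}
If $\|h\|\le10(1+\|w\|)$, then $T^0$, $h$ and $Z$ all have norm at most $C(1+\|w\|)$, and \eqref{cond} follows.

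Otherwise $\|M\|\ge0.9\|h\|$. By \eqref{parts} and \eqref{decay}, the first stage contributes at most $C(1+\|w\|)^3/\|h\|^2$ in absolute value. Also, some $\ell_k$ is at least $\|h\|/\sqrt3-2\|w\|\ge\|h\|/3>1$, so $\lambda\le\|h\|e^{-\|h\|/3}$. By \eqref{change}, the second stage contributes at most $C\|h\|^3e^{-\|h\|/3}$ in absolute value. This proves \eqref{cond}.

The density of $w$ is $\prod_j2w_jp_n(w_j)$. By \eqref{pn}, \eqref{cond} and dominated convergence,
\[
\sup_h\,(1+\|h\|^2)\,|\Delta_n(h)-\Delta_\infty(h)|\to0 .
\]
By \eqref{limit}, there is an absolute $n_0$ such that $\Delta_n(h)\le-e^{-\tau}$ for all $h$ and all $n\ge n_0$.

\emph{Step 6: the remaining coordinates.} Let $\tau'=\sum_{j=4}^m|h_j|$. The weight $\chi$ in \eqref{v3} is independent of the first three coordinates, and $\chi\ge e^{-\tau'/4}$ because $\ell_j\le|h_j|$. By convexity of the loss, the first three coordinates contribute at most $\Delta_n\,\E\chi\le-e^{-\tau-\tau'/4}$ to the scaled risk difference.

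Since $\Pr(\ell_j=0)=(1-|h_j|/n)_+^n\le e^{-|h_j|}$, the other coordinates contribute at most $\tau'^2\Pr(A_G)\le\tau'^2e^{-\tau-\tau'}$. The total is negative, because $\tau'^2e^{-3\tau'/4}\le64/(9e^2)<1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-three}(2)}

\begin{proof}
We use a quantitative form of the method of Blyth (1951). Let $G$ be a group of size $m\le2$, and write $T=nT_n$. For $x\in\mathbb R^m$ and $K>3$ put
\[
v(x)=\min\Big\{1,\ \frac{\{\log(K/\|x\|)\}_+}{\log(K/3)}\Big\}.
\]
Then $v=1$ on $[-2,2]^m$. Because $m\le2$, we have $\int\|\nabla v\|^2\to0$ as $K\to\infty$. Fix a smooth compactly supported function $\omega$ on $\mathbb R^{d-m}$ with $\int\omega^2=1$, and put
\[
\pi(h)=v(h_G)^2\,\pi_n(h_{G^c}),\qquad\pi_n(y)=n^{-(d-m)}\omega(y/n)^2 .
\]
The second factor is omitted if $d=m$. Let $\E_\pi$ denote integration with respect to the finite measure $\pi(h)\,dh\,d\Pr_{h/n}$.

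The likelihood is the indicator that $h$ lies in the box $B=\prod_j[M_j-w_j,M_j+w_j]$. So the posterior is proportional to $\pi$ on $B$. Denoting its mean by $\bar h$, we have
\begin{equation}\label{bayes}
\E_\pi\|T-h\|^2-\E_\pi\|M-h\|^2=\E_\pi\|T-\bar h\|^2-\E_\pi\|M-\bar h\|^2 .
\end{equation}
By \eqref{parts}, $\bar h_j-M_j$ is the posterior mean of $\frac12\{w_j^2-(h_j-M_j)^2\}\,\partial_j\log\pi(h)$. The law of $w_j$ does not depend on $h$, so Jensen's inequality gives
\[
\E_\pi\|M-\bar h\|^2\le\E w_1^4\int\|\nabla\sqrt\pi\|^2\le C\Big(\int\|\nabla v\|^2+n^{-2}\int v^2\int\|\nabla\omega\|^2\Big),
\]
with $C$ absolute by \eqref{pn}.

Next let $Q_n$ be the law of the data when $\theta_G=0$ and $\theta_{G^c}$ has density $\omega^2$. By sparsity and dominated convergence, $Q_n(T_G\ne0)\to0$. Consider the event that $\ell_j=0$ and $w_j\le1$ for all $j\in G$. On this event the $G$-factor of $B$ lies in $[-2,2]^m$, where $v=1$. Hence $\bar h_G=M_G$ there, and the marginal density $\int_B\pi$ of the data equals $\prod_{j\in G}2w_j$ times the density of $Q_n$. It follows that
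\[
\E_\pi\|T-\bar h\|^2\ge\E_{Q_n}[U\,I(T_G=0)],\qquad U=\|M_G\|^2\prod_{j\in G}2w_jI(w_j\le1).
\]
Under $Q_n$ the variable $U$ is bounded. By \eqref{pn}, its mean converges to a number $U_m>0$ depending only on $m$.

Fix $K$ so that $C\int\|\nabla v\|^2\le U_m/2$. The lower limit of \eqref{bayes} is then at least $U_m/2$. The total mass of $\pi$ is $\int v^2$, so
\[
\liminf_{n\to\infty}n^2\big\{\sup_\theta R(T_n,\theta)-R_n\big\}\ge\frac{U_m}{2\int v^2}.
\]
Take $\epsilon_0$ to be the smaller of the two values for $m=1$ and $m=2$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{} Akai, T. (1986). Simultaneous estimation of location parameters of the distribution with finite support. \emph{Ann. Inst. Statist. Math.} 38.
\bibitem{} Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In \emph{Recent Advances in Statistics}. Academic Press.
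\bibitem{} Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.} 22.
\bibitem{} Brandwein, A. C. and Strawderman, W. E. (1978). Minimax estimation of location parameters for spherically symmetric unimodal distributions under quadratic loss. \emph{Ann. Statist.} 6.
\bibitem{} Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. \emph{Ann. Math. Statist.} 37.
\bibitem{} Brown, L. D., Low, M. G. and Zhao, L. H. (1997). Superefficiency in nonparametric function estimation. \emph{Ann. Statist.} 25.
\bibitem{} Cai, T. T. and Low, M. G. (2005). Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation. \emph{Ann. Statist.} 33.
\bibitem{} Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
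\bibitem{} Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96.
\bibitem{} Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
\bibitem{} James, W. and Stein, C. (1961). Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.} 1.
\bibitem{} Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \emph{Univ. California Publ. Statist.} 1.
\bibitem{} Leeb, H. and P\"otscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. \emph{J. Econometrics} 142.
\bibitem{} Lehmann, E. L. and Casella, G. (1998). \emph{Theory of Point Estimation}, 2nd ed. Springer.
\bibitem{} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34.
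\bibitem{} Shinozaki, N. (1984). Simultaneous estimation of location parameters under quadratic loss. \emph{Ann. Statist.} 12.
\bibitem{} Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} 1.
\bibitem{} Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9.
\bibitem{} Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
\bibitem{} Wu, X. and Zhou, X. (2016). On Hodges' superefficiency and merits of oracle property in model selection. arXiv:1608.03081.
\bibitem{} Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. \emph{Biometrika} 92.
\end{thebibliography}

\end{document}
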